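# Next-Token Pretraining Suffices for Universally Robust In-Context Learning with Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A universally robust foundation model would supply adversarial robustness to every downstream task, and existing theory obtains such models by paying for adversarial pretraining. In this study, we show that when features are independent given the task and the label, a constant number of clean demonstrations can replace this payment. Specifically, we give a fixed readout that converts the next-token predictions of a model trained on clean data into a robust binary classifier. If the model's excess log loss per demonstration is small, the readout nearly matches every learner, including one of unlimited capacity that was adversarially pretrained on the downstream task distribution itself. The number of additional demonstrations does not depend on the dimension, the alphabet, the task distribution, or the threat model. The threat model can be any featurewise one, such as $\ell_\infty$, and is chosen after pretraining. We also construct a single pretraining distribution that gives this guarantee, with logarithmically many additional demonstrations, on every task with a bounded number of feature types. Finally, we identify two barriers: the excess loss must be small per demonstration, and dependent features can force exponentially many model calls.

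## 1 Introduction

Adversarial training (Madry et al., 2018) is reliable but expensive, and it is tied to one task and one threat model. Kumano et al. (2026) proposed to pay for it only once, by adversarially pretraining a transformer that adapts to new tasks from clean demonstrations. They supported this proposal with expected-margin bounds for single-layer linear transformers. Kumano (2026) then showed that deep linear transformers attain the robust Bayes error on a Gaussian family as the context grows, and that their standardly trained counterparts do not.

These results leave the value of the investment undetermined. They compare adversarial pretraining with the label output of a standard classifier. A foundation model, however, is usually trained to predict every token, and its predictions can be used in other ways. Moreover, pretraining matters most when the context is too short to estimate the task. In that regime the right benchmark is the best learner with the same context, which can be a complicated function of the task distribution. We therefore ask: *How much robustness can adversarial pretraining provide that cannot be read out of an ordinary next-token predictor?*

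In this study, we answer this question for tasks with independent features, a class that includes the training distributions of Kumano et al. (2026). Let $\mathrm{OPT}$ be the least expected robust error of any learner with a given context. We give an explicit readout that uses this context and $K\ge C\delta^{-11}$ more clean examples per class, and satisfies
$$
\text{expected robust error}\ \le\ \mathrm{OPT}+2\delta+C\delta^{-7}\,\mathcal R/K .
$$
Here $\mathcal R$ is the model's excess log loss on the additional examples, and $C$ is an absolute constant. The model is never run on a perturbed input.

Our contributions are the following:

- We bound excess robust error by excess clean loss, for every model, task distribution, and featurewise threat model, with no other dependence on the dimension (Theorem 3.3). The main tool is a lemma that makes an arbitrary test between product distributions additive, using two samples from each (Lemma 3.2).
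- We give one clean pretraining distribution that works for every task with at most $r$ feature types. The resulting learner competes with learners that know the task up to the order of its features (Theorem 3.4).
- We show that neither the excess-loss term nor the independence assumption can be dropped (Propositions 3.5 and 3.6).

## 2 Related Work

**Robust In-Context Learning.** Kumano et al. (2026) introduced universal robustness, building on the robust and non-robust features of Tsipras et al. (2019). Their model fails when non-robust features are too numerous, and they list sample-hungry learning and other perturbation models as open. Kumano (2026) treats rotations of one Gaussian mixture under a fixed $\ell_2$ budget, with constants that may depend on the dimension. That work allows correlated features and analyzes training, so neither setting contains the other. Cannella et al. (2026) showed that pretraining on a hierarchical prior adapts to all test priors in empirical Bayes estimation. Our pretraining distribution follows their idea, and we bound its loss by the classical redundancy argument for Bayes mixtures (Clarke & Barron, 1990).

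**Optimal Robust Error.** For a known distribution, the optimal robust error is characterized by optimal transport (Bhagoji et al., 2019) and is connected to least favorable pairs (Huber & Strassen, 1973; Pydi & Jog, 2022). Frank & Niles-Weed (2024) developed the corresponding duality for surrogate losses. For an unknown task, Schmidt et al. (2018) proved sample-complexity lower bounds, Bhagoji et al. (2019) solved the Gaussian model with a Gaussian prior, and Dan et al. (2020) obtained minimax rates of order $d/N$. Product structure is known to reduce sample complexity to a polynomial in the dimension (Guo et al., 2019). We know of no earlier reduction that competes with the finite-context optimum under an arbitrary prior at a dimension-free cost.

**Robustness from Clean Models.** Clean denoisers yield certified robustness through smoothing (Carlini et al., 2023), but without an optimality guarantee. Conversely, near-optimal likelihood does not make a generative classifier robust (Fetaya et al., 2020). Our proof borrows several ideas: boosting with the exponential loss (Friedman et al., 2000), the principle that a predictor that cannot be improved is good for other losses too (Gopalan et al., 2022), betting martingales (Ramdas et al., 2023), and the diagonal formula for Shapley values (Owen, 1972).

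## 3 Theoretical Results

**Notation.** We write $[n]=\{1,\dots,n\}$, and $pg$ for the mean of a function $g$ under a distribution $p$. Logarithms are natural. The symbols $O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants.

### 3.1 Problem Setup

**Overview.** A task $\theta$ is drawn from an arbitrary distribution, together with a context $\mathcal D$. A competitor sees $\mathcal D$ and outputs any classifier. Our learner sees a frozen model's predictions on $K$ further demonstration pairs that follow $\mathcal D$, as well as those pairs.

**Data Distribution.** Feature $i\in[d]$ takes values in a finite set $\mathcal X_i$ of any size, and $\mathcal X=\prod_i\mathcal X_i$.

> **Assumption 3.1 (Independent features).** A task is a pair $\theta=(P,Q)$ of product distributions $P=\bigotimes_iP_i$ and $Q=\bigotimes_iQ_i$ on $\mathcal X$. The labels $+1$ and $-1$ are equally likely and have input distributions $P$ and $Q$. Given $(\theta,\mathcal D)$, the demonstration pairs $(a_n,b_n)$, $n\in[K]$, are i.i.d. from $P\otimes Q$.

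The context $\mathcal D$ can be any random variable, such as $N$ earlier pairs or a task description. The assumption covers the following cases.

- **Example 1: Robust and non-robust features.** It holds for the training distributions of Kumano et al. (2026) and the models of Tsipras et al. (2019) and Schmidt et al. (2018), stored at any finite precision.
- **Example 2: Arbitrary feature laws.** No moment bound, class symmetry, or gap between robust and non-robust features is required. Across tasks, the laws of different features may depend on each other in any way.
- **Example 3: Patches.** A feature may be a group of coordinates with arbitrary dependence inside the group.

**Adversarial Attack.** A *featurewise threat model* assigns to each $x_i\in\mathcal X_i$ a set $\mathcal U_i(x_i)\subseteq\mathcal X_i$ that contains $x_i$. The adversary sees the classifier and the entire query $x$, and picks any point of $\mathcal U(x)=\prod_i\mathcal U_i(x_i)$. Examples are $\ell_\infty$ balls, feature-dependent budgets, and synonym substitution. The robust error of $f:\mathcal X\to\{\pm1\}$ is
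$$
\mathrm{err}(f)=\tfrac12P\{x:-1\in f(\mathcal U(x))\}+\tfrac12Q\{x:+1\in f(\mathcal U(x))\}.
$$

**Transformer.** We serialize each pair feature by feature. Thus the tokens are $(a_{n,i},b_{n,i})\in\mathcal X_i^2$, in lexicographic order of $(n,i)$. A model $M$ maps $\mathcal D$ and the preceding tokens to a distribution for the next token. We use nothing else about it, so it can be a causal transformer of any depth and attention type.

**Pretraining With Next-Token Loss.** Let $\mathcal L(M)$ be the expected log loss of $M$, summed over these $Kd$ tokens. The *excess loss* is
$$
\mathcal R=\mathcal L(M)-\min_{M'}\mathcal L(M')=\mathbb E_{\mathcal D}\,\mathrm{KL}\big(\mathbb P(\cdot\mid\mathcal D)\,\big\|\,M(\cdot\mid\mathcal D)\big),
\tag{1}
$$
where $\mathbb P(\cdot\mid\mathcal D)$ is the law of the tokens with $\theta$ integrated out. The minimum is over all predictors, none of which sees $\theta$. Hence $\mathcal R$ can be zero even when the task is far from identifiable. If the pretraining and downstream task distributions agree, $\mathcal R$ is the excess pretraining loss on these tokens.

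### 3.2 Additive Classifiers and Oracle

**The Oracle Bounds All Adversarial Pretraining.** A learner is a measurable map $\mathcal D\mapsto f_{\mathcal D}$. Define
$$
\mathrm{OPT}=\inf_f\ \mathbb E\,[\mathrm{err}(f_{\mathcal D})].
$$
The minimizer may depend on the task distribution and the threat model. No architecture, training method, or randomization achieves less from $\mathcal D$.

**Additive Classifiers Have Explicit Worst Cases.** For functions $w_i:\mathcal X_i\to\mathbb R$, let $h_{w,\tau}(x)=+1$ if and only if $\sum_iw_i(x_i)>\tau$. Put
$$
u_i(x_i)=\min_{\mathcal U_i(x_i)}w_i,\qquad v_i(x_i)=\max_{\mathcal U_i(x_i)}w_i,\qquad u(x)=\sum_iu_i(x_i),\qquad v(x)=\sum_iv_i(x_i).
$$
Then $\mathrm{err}(h_{w,\tau})=\frac12P(u\le\tau)+\frac12Q(v>\tau)$. We write $\mathrm{err}(w)=\min_\tau\mathrm{err}(h_{w,\tau})$. We measure progress by the *score*
$$
s_i(w_i;p,q)=2-p\,e^{-u_i}-q\,e^{v_i},\qquad S(w)=\sum_is_i(w_i;P_i,Q_i),
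$$
which is concave in $w$.

**The Oracle Need Not Be Additive.** Given only the context, each class is a mixture of product distributions. For example, let $x=(\sigma,y\sigma)$, where $y$ is the label and the task $\sigma$ is a fair sign. With no context and no attack, the classifier $x_1x_2$ is perfect, whereas every additive classifier has expected error at least $1/4$. An additive readout therefore needs some additional demonstrations. We show that a constant number suffices, however complicated the mixture is.

### 3.3 Robust Readout

**Construction.** Fix $\delta\in(0,1]$. With the absolute constant $c_0$ of Lemma B.1, set
$$
\Delta=\frac\delta4,\qquad \ell=\log\frac1\Delta,\qquad \eta=\frac{c_0\Delta^2}{48\ell},\qquad J=\Big\lceil\frac{6\ell}{c_0\Delta^2}\Big\rceil+1,\qquad k=\Big\lfloor\frac K{2J}\Big\rfloor .
$$
Define $\mathrm{clip}(x)=\log\frac{e^x+\eta}{1+\eta e^x}$. This function is odd, increasing, and bounded by $\log(1/\eta)$ in absolute value. Split the first $2Jk$ pairs into consecutive blocks $B_1,B_1',\dots,B_J,B_J'$ of size $k$.

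1. Let $\hat p_{n,i}$ and $\hat q_{n,i}$ be the two marginals of the model's prediction for token $(n,i)$. Let $\hat w_{n,i}$ maximize $s_i(\,\cdot\,;\hat p_{n,i},\hat q_{n,i})$ over functions bounded by $\log(1/\eta)$ in absolute value, with a fixed rule for ties.
2. For $j\in[J]$, form $w^{(j)}_i=\frac1k\sum_{n\in B_j}\mathrm{clip}\circ\hat w_{n,i}$.
3. Output the classifier $\hat h=h_{w^{(j)},\tau}$ with the least empirical robust error on $B_J'$, over all $j$ and $\tau$.

The cost is one forward pass on clean data and one convex program in $|\mathcal X_i|$ variables per token. The same forward pass serves every threat model.

**From Arbitrary Tests to Additive Tests.** The analysis must show that the advantage of an arbitrary competitor is visible feature by feature. The following lemma does this.

> **Lemma 3.2 (Two samples make a test additive).** Let $c_i:\mathcal X_i^2\to[0,\infty]$ and $F,G:\mathcal X\to[-1,1]$ satisfy $F(a)-G(b)\le\sum_ic_i(a_i,b_i)$ for all $a,b$. There is a map, depending only on $(F,G,c)$, from $(a^1,a^2,b^1,b^2)\in\mathcal X^4$ to functions $\psi_i,\chi_i:\mathcal X_i\to[-4,4]$ with
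> $$\psi_i(x)-\chi_i(x')\le c_i(x,x')\qquad\text{for all } i,x,x',$$
> that has the following property. For any product distributions $P,Q$, draw $a^1,a^2\sim P$ and $b^1,b^2\sim Q$ independently, and put
> $$\Gamma=\sum_i(P_i\psi_i-Q_i\chi_i),\qquad W=\sum_i(P_i\psi_i^2+Q_i\chi_i^2).$$
> Then $\mathbb E\,\Gamma\ge PF-QG$, $\ \mathbb E\,\Gamma^2\le C_1$, and $\mathbb E\,W\le C_1$, where $C_1$ is an absolute constant.

The proof is in Appendix A. The additive test keeps the whole advantage $PF-QG$ in expectation and obeys the same constraints. Its second moments do not grow with $d$.

**Main Result.**

> **Theorem 3.3 (Clean loss controls robust error).** There is an absolute constant $C$ such that the following holds under Assumption 3.1, for every joint law of $(\theta,\mathcal D)$, every featurewise threat model, and every model $M$. If $K\ge C\delta^{-11}$, then for every learner $f$,
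> $$\mathbb P\big[\mathrm{err}(\hat h)>\mathrm{err}(f_{\mathcal D})+\delta\big]\ \le\ \delta+C\delta^{-7}\,\mathcal R/K .$$
> Consequently, $\ \mathbb E[\mathrm{err}(\hat h)]\le\mathrm{OPT}+2\delta+C\delta^{-7}\,\mathcal R/K$.

The proof is in Appendices B and C. In outline, suppose that $f_{\mathcal D}$ beats $w^{(j)}$. Then Lemma 3.2 and the pairs in $B'_j$ produce an additive classifier with a larger score. The readout cannot compute this classifier, because it does not know $f$. However, the model's predictions on $B_{j+1}$ must support a nearly equal score, since otherwise one could bet against the model and lower its log loss. So the score rises from block to block until no advantage remains.

> **(Informal restatement of Theorem 3.3)** With independent features, whatever robust error adversarial pretraining attains from $N$ demonstrations, accurate next-token prediction attains from $N+O(1)$ demonstrations, up to any fixed tolerance.

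*Adversarial pretraining cannot cure sample hunger.* Robust learning can require polynomially many demonstrations in $d$ (Schmidt et al., 2018). For a loss minimizer, the readout exceeds the optimal number by only an additive constant.

*Equal budgets give the same conclusion at almost all lengths.* Let $\mathrm{OPT}_N$ be the optimum when $\mathcal D$ consists of $N$ pairs. This sequence is nonincreasing and lies in $[0,1/2]$. Hence $\mathrm{OPT}_N-\mathrm{OPT}_{N+K}>\delta$ for at most $K/(2\delta)$ values of $N$.

*The number of non-robust features is irrelevant.* On the training distributions of Kumano et al. (2026), the sign of the largest coordinate has zero robust error for every $\ell_\infty$ budget below $1/2$. Thus $\mathrm{OPT}=0$, and the readout of a loss minimizer has expected error at most $2\delta$ for every $d$. This includes dimensions at which their adversarially pretrained model collapses to zero.

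### 3.4 Universal Robustness

We now let the downstream tasks differ from the pretraining tasks. Suppose that $\mathcal D$ consists of $N$ i.i.d. pairs, and that $M$ minimizes the next-token loss on $N+K$ pairs under a task distribution $\Pi^{\rm tr}$. The chain rule and data processing give $\mathcal R\le\mathrm{KL}(\Pi^{\rm te}\|\Pi^{\rm tr})$ for every downstream distribution $\Pi^{\rm te}$. A suitable $\Pi^{\rm tr}$ gives a guarantee on each individual task.

Let all features share an alphabet of size $V$ and the same perturbation sets. A task has *at most $r$ types* if $(P_i,Q_i)$ takes at most $r$ values as $i$ varies. Robust, non-robust, and irrelevant features with one law each give $r=3$. Define $\Pi_r$ as follows:

- Form $r$ types from $2r$ independent uniform draws from the probability simplex.
- Draw the numbers of features of each type uniformly among nonnegative integer vectors with sum $d$.
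- Assign the types to positions uniformly at random.

Call a possibly randomized learner *symmetric* if its expected robust error is unchanged when the features of a task are permuted.

> **Theorem 3.4 (One model for all tasks and threat models).** Let $M$ minimize the next-token loss under $\Pi_r$, and run the readout after shuffling the features by a uniformly random permutation. Let $K\ge C\delta^{-11}$. For every task with at most $r$ types, every threat model as above, and every symmetric learner $f$ with $N$ pairs,
> $$\mathbb E[\mathrm{err}(\hat h)]\ \le\ \mathbb E[\mathrm{err}(f_{\mathcal D})]+2\delta+2C\delta^{-7}\,\frac{rV\log\big(d(N+K)+1\big)}{K}.$$

The proof is in Appendix D. The competitor may be chosen after the task and the threat model. For example, it may be optimally adversarially pretrained on the permutations of that one task. For fixed $r$, $V$, and $\delta$, the single clean model matches all such specialists with a number of additional pairs that is logarithmic in $d$ and $N$.

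### 3.5 Barriers

In this section, a *readout* is any algorithm that sees the $K$ pairs and can query the model. In both results the task distribution is a point mass and the context is empty. The proofs are in Appendix E.

**Need for Small Loss per Demonstration.**

> **Proposition 3.5.** Fix $K$ and $\kappa\in(0,1/2]$. For all sufficiently large $d$ and every readout, there are a task satisfying Assumption 3.1 and a model with $\mathcal R/K\le2\kappa^2$ such that the readout has expected error at least $\mathrm{OPT}+\kappa/4$, even without an attack.

Thus an excess error of order $\sqrt{\mathcal R/K}$ is unavoidable, and a vanishing excess loss per token is not enough. The example also shows that the $K$ pairs are useless by themselves in high dimension. The performance in Theorem 3.3 comes from the model and its context.

**Need for Structure in the Features.**

> **Proposition 3.6.** Let $d=2n$. For every readout that makes at most $q$ model calls, including calls after seeing the query, there are a task with dependent binary features, a featurewise threat model, and a model with $\mathcal R=0$ such that $\mathrm{OPT}=0$ but the readout has expected robust error at least $\frac12-2(q+K)2^{-n}$.

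The construction is a black-box analogue of the computational separations of Bubeck et al. (2018) and Degwekar et al. (2019).

## 4 Conclusion and Limitations

We proved that, for independent features, an accurate next-token predictor already provides nearly all the robustness that adversarial pretraining could provide. Extracting it takes a dimension-free number of clean demonstrations, and the threat model can be chosen at deployment.

Our guarantee is in terms of the excess loss. We do not bound the model size or the training time needed to make this loss small, and Theorem 3.4 concerns the population minimizer. The readout runs outside the network, so the network's own label prediction may remain vulnerable. The exponents and constants are far from practical, and we ran no experiments. Whether the square-root dependence of Proposition 3.5 can be attained is open.

We treat two classes and featurewise perturbations, which exclude $\ell_2$ balls. Independence cannot simply be removed, but weaker structure may suffice. Identifying such structure would show more precisely where adversarial pretraining is worth its cost.

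## A Proof of Lemma 3.2 (Additive Tests)

**Overview.** We give each feature two slots and build a function of the slots whose squared influences have a bounded sum. We then switch the slots from $Q$-samples to $P$-samples in random order, and credit each change to the slot that caused it.

**Smoothing.** Since $F-G\le2$, we may replace $c_i$ by $\min(c_i,2)$. Let $E=[d]\times\{1,2\}$. For a slot $e=(i,j)$, write $\mathcal X_e,c_e,P_e,Q_e$ for $\mathcal X_i,c_i,P_i,Q_i$. Let $\omega$ be uniform on $[0,\pi/2]^d$, and put $\lambda_{(i,1)}=\cos^2\omega_i$ and $\lambda_{(i,2)}=\sin^2\omega_i$.

For $z\in\prod_e\mathcal X_e$, let $G_\omega(z)$ be the mean of $G(z_{(1,j_1)},\dots,z_{(d,j_d)})$ over independent indices with $\Pr(j_i=j)=\lambda_{(i,j)}$. Define $F_\omega$ in the same way. For $I\subseteq E$, set
$$
\Phi_\omega(I,z)=\min\Big\{1,\ \min_{z'}\Big[G_\omega(z')+\sum_{e\in I}\lambda_ec_e(z_e,z'_e)\Big]\Big\}\in[-1,1],
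$$
where $z'$ agrees with $z$ outside $I$. For $e=(i,j)$, let $\omega^e$ be $\omega$ with $\omega_i$ moved to the endpoint at which $\lambda_e=0$. Define
$$
\Phi(I,z)=\mathbb E_\omega\Phi_\omega(I,z),\qquad \phi_e(I,z)=\mathbb E_\omega\big[\Phi_\omega(I,z)-\Phi_{\omega^e}(I,z)\big]\in[-2,2].
$$
Let $z[e\leftarrow x]$ denote $z$ with $z_e$ replaced by $x$. We claim:

- **(P1)** $\Phi(\emptyset,z)=\mathbb E_\omega G_\omega(z)$ and $\Phi(E,z)\ge\mathbb E_\omega F_\omega(z)$.
- **(P2)** $\Phi(I,z)-\phi_e(I,z)$ depends neither on $z_e$ nor on whether $e\in I$.
- **(P3)** $\phi_e(I\cup e,z[e\leftarrow x])-\phi_e(I\setminus e,z[e\leftarrow x'])\le c_e(x,x')/2$.
- **(P4)** $\sum_e\phi_e(I,z)^2\le C_0:=18\pi^2$ for all $I$ and $z$.

For (P1), use the same indices in $F_\omega(z)$ and $G_\omega(z')$. This gives $F_\omega(z)-G_\omega(z')\le\sum_e\lambda_ec_e(z_e,z'_e)$. Property (P2) holds because slot $e$ has weight zero in $\Phi_{\omega^e}$.

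For (P3), every $z'$ that is feasible for $(I\setminus e,z[e\leftarrow x'])$ is feasible for $(I\cup e,z[e\leftarrow x])$, at the extra cost $\lambda_ec_e(x,x')$. Now use $\mathbb E\lambda_e=1/2$ and (P2).

For (P4), note that $\omega\mapsto\Phi_\omega(I,z)$ is a minimum of finitely many smooth functions. It is therefore Lipschitz, and almost everywhere its gradient equals that of a function attaining the minimum. That function is either the constant $1$ or $G_\omega(z')+\sum_e\lambda_e\bar c_e$, with constants $\bar c_e\in[0,2]$ satisfying $\sum_e\lambda_e\bar c_e\le2$.

Let $g_j$ be the conditional mean of $G$ given $j_i=j$ in the definition of $G_\omega(z')$. Then
$$
(\partial_iG_\omega)^2=4\lambda_{(i,1)}\lambda_{(i,2)}(g_2-g_1)^2=4\,\mathrm{Var}\big(\mathbb E[G\mid j_i]\big).
$$
The indices are independent, so these terms sum to at most $4\,\mathrm{Var}(G)\le4$. The square of the $i$-th derivative of the cost is
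$$
4\lambda_{(i,1)}\lambda_{(i,2)}(\bar c_{(i,2)}-\bar c_{(i,1)})^2\le8\big(\lambda_{(i,1)}\bar c_{(i,1)}+\lambda_{(i,2)}\bar c_{(i,2)}\big),
$$
and these terms sum to at most $16$. Hence $\|\nabla_\omega\Phi_\omega\|_2\le6$ almost everywhere. Integrating along $\omega_i$ and applying Cauchy–Schwarz gives $\phi_{(i,j)}^2\le(\pi/2)^2\,\mathbb E_\omega(\partial_i\Phi_\omega)^2$. Summing over $(i,j)$ proves (P4).

**Construction.** Write $a_{(i,j)}=a^j_i$ and $b_{(i,j)}=b^j_i$. Let $z^I_e=a_e$ for $e\in I$ and $z^I_e=b_e$ otherwise. Let $\mathbb E_t$ average over a set $I$ that contains each slot independently with probability $t$. Define
$$
\psi_e^t(x)=\mathbb E_t\,\phi_e(I\cup e,z^I[e\leftarrow x]),\qquad \chi_e^t(x)=\mathbb E_t\,\phi_e(I\setminus e,z^I[e\leftarrow x]),
$$
and
$$
\psi_i=\sum_{j=1}^2\int_0^1\psi^t_{(i,j)}\,dt,\qquad\chi_i=\sum_{j=1}^2\int_0^1\chi^t_{(i,j)}\,dt .
$$
These functions are bounded by $4$, and (P3) gives $\psi_i(x)-\chi_i(x')\le c_i(x,x')$. The functions $\psi^t_e$ and $\chi^t_e$ do not depend on $(a_e,b_e)$.

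**Bound on $W$.** Put $\xi_e^I=\phi_e(I\cup e,z^{I\cup e})$, so that $\psi^t_e(a_e)=\mathbb E_t\xi^I_e$. By (P4),
$$
\sum_e\mathbb E_t(\xi_e^I)^2=\frac1t\,\mathbb E_t\sum_{e\in I}\phi_e(I,z^I)^2\le\frac{C_0}t .
\tag{A1}
$$
Thus $\mathbb E\sum_eP_e(\psi_e^t)^2=\mathbb E\sum_e\psi^t_e(a_e)^2\le C_0/t$. Minkowski's inequality gives
$$
\mathbb E\sum_iP_i\psi_i^2\le2\Big(\int_0^1\sqrt{C_0/t}\,dt\Big)^2=8C_0 .
$$
The same argument applies to $\chi$, with the complement of $I$ and with $1-t$. Hence $\mathbb EW\le16C_0$.

**Bounds on $\Gamma$.** Differentiating the multilinear expectation and using (P2),
$$
\frac d{dt}\mathbb E_t\Phi(I,z^I)=\sum_e\big[\psi_e^t(a_e)-\chi_e^t(b_e)\big].
$$
Define the mean-zero variables $Y_t=\sum_e[\psi^t_e(a_e)-P_e\psi^t_e]$ and $Y'_t=\sum_e[\chi^t_e(b_e)-Q_e\chi^t_e]$. Integration gives
$$
\Gamma=\Phi(E,a)-\Phi(\emptyset,b)-\int_0^1Y_t\,dt+\int_0^1Y'_t\,dt .
\tag{A2}
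$$
Since $P$ and $Q$ are products, $\mathbb EF_\omega(a)=PF$ and $\mathbb EG_\omega(b)=QG$. So (P1) yields $\mathbb E\Gamma\ge PF-QG$.

To bound $Y_t$, condition on $b$, and let $\|\cdot\|$ be the $L^2$ norm over $a$. Write $\xi^I_e=\sum_{T\subseteq E}\xi^I_{e,T}$ for the orthogonal decomposition in the independent variables $(a_{e'})_{e'\in E}$ (Hoeffding, 1948). Subtracting the mean over $a_e$ keeps exactly the terms with $e\in T$. Hence
$$
Y_t=\sum_T\sum_{e\in T}\mathbb E_t\xi^I_{e,T}.
$$
For $e\in T$, the term $\xi^I_{e,T}$ vanishes unless $T\setminus e\subseteq I$, an event of probability $t^{|T|-1}$. Orthogonality and two applications of Cauchy–Schwarz give
$$
\|Y_t\|^2\le\sum_{T\ne\emptyset}|T|\,t^{|T|-1}\sum_{e\in T}\mathbb E_t\|\xi^I_{e,T}\|^2\le\frac1{1-t}\sum_e\mathbb E_t\|\xi^I_e\|^2\le\frac{C_0}{t(1-t)}.
$$
Here we used $mt^{m-1}\le1+t+\dots+t^{m-1}\le1/(1-t)$ and (A1). The same bound holds for $Y'_t$. Since $\int_0^1dt/\sqrt{t(1-t)}=\pi$, equation (A2) gives $(\mathbb E\Gamma^2)^{1/2}\le2+2\pi\sqrt{C_0}$. The lemma follows with $C_1=(2+2\pi\sqrt{C_0})^2$. $\square$

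## B Improving a Suboptimal Additive Classifier

We first record two facts. Write
$$
Z_i^+=P_ie^{-u_i},\qquad Z_i^-=Q_ie^{v_i},\qquad Z=\prod_i\sqrt{Z_i^+Z_i^-}.
$$
Markov's inequality gives $P(u\le\tau)\le e^\tau\prod_iZ_i^+$ and $Q(v>\tau)\le e^{-\tau}\prod_iZ_i^-$. Choosing $\tau$ to balance these bounds and using $x\le e^{x-1}$, we obtain
$$
\mathrm{err}(w)\le Z\le e^{-S(w)/2}.
\tag{A3}
$$

Next, write $x\sim x'$ if $\mathcal U_i(x)\cap\mathcal U_i(x')\neq\emptyset$. Suppose that $u'_i(x)\le v'_i(x')$ whenever $x\sim x'$. Then the function
$$
w'_i(z)=\max\{u'_i(x):z\in\mathcal U_i(x)\}
\tag{A4}
$$
satisfies $\min_{\mathcal U_i(x)}w'_i\ge u'_i(x)$ and $\max_{\mathcal U_i(x)}w'_i\le v'_i(x)$. Hence $s_i(w'_i;P_i,Q_i)\ge2-P_ie^{-u'_i}-Q_ie^{v'_i}$.

> **Lemma B.1 (Improvement).** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $0<\Delta\le1/4$, $\ell=\log(1/\Delta)$, and $0<\eta\le1/2$. Let $|w_i|\le\log(1/\eta)$ for all $i$, and let $f$ be a classifier. There is a randomized procedure that does not know the task, reads $O(\ell^2\eta^{-1}\Delta^{-6})$ pairs, and outputs two candidates. For every task with
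> $$S(w)\ge-1\qquad\text{and}\qquad\mathrm{err}(w)\ge\mathrm{err}(f)+\Delta,$$
> with probability at least $1/2$ one of the candidates has score at least $S(w)+c_0\Delta^2$.

*Proof.* Let $\kappa\le1/24$ be a small absolute constant, fixed at the end.

**Preliminary bounds.** By (A3), $\Delta\le Z\le\sqrt e$ and $S(w)\le2\ell$. Apply $x\le e^{x-1}$ to all but one, or all but two, of the factors of $Z^2$. This gives $Z^2\le e^2Z_i^\pm e^{-Z_i^\pm}$ and $Z^2\le e^3Z_i^+Z_i^-$. Since $xe^{-x}\le e^{-x/2}$,
$$
e^{-2}\Delta^2\le Z_i^\pm\le8\ell,\qquad \sqrt{Z_i^+Z_i^-}\ge e^{-3/2}Z .
\tag{A5}
$$
The first candidate is $w/2$. If $S(w/2)\ge S(w)+1$, we are done. Otherwise, expanding the squares shows that
$$
\Xi:=\sum_i\big[P_i(1-e^{-u_i/2})^2+Q_i(1-e^{v_i/2})^2\big]=2S(w/2)-S(w)\le4\ell .
\tag{A6}
$$
We assume (A6) and construct the second candidate.

**Step 1: Centering.** Let $\hat Z_i^\pm$ be the empirical versions of $Z_i^\pm$ from $m$ pairs. The variables $\varepsilon_i^\pm=\hat Z_i^\pm/Z_i^\pm-1$ are independent and centered. For $0\le x\le1/\eta$ we have $(1-x)^2\le(4/\eta)(1-\sqrt x)^2$. So (A5) and (A6) give
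$$
\mathbb E\sum_{i,\pm}(\varepsilon_i^\pm)^2=O\big(\ell/(\eta\Delta^4m)\big).
$$
Take $m$ to be a large multiple of $\ell^2\eta^{-1}\Delta^{-6}$. By Markov's and Chebyshev's inequalities, with probability at least $0.9$ we have $\sum_{i,\pm}(\varepsilon_i^\pm)^2\le\kappa^2\Delta^2/(4\ell)$ and $|\sum_i\varepsilon_i^\pm|\le\kappa\Delta/2$ for both signs. The ratios $y_i^\pm=Z_i^\pm/\hat Z_i^\pm$ then satisfy
$$
\sum_{i,\pm}(y_i^\pm-1)^2\le\frac{\kappa^2\Delta^2}{\ell},\qquad\Big|\sum_i\log y_i^\pm\Big|\le\kappa\Delta .
\tag{A7}
$$
We condition on this event. Set $\zeta_i=(\hat Z_i^+\hat Z_i^-)^{1/2}$ and $\hat Z=\prod_i\zeta_i$. Add the constant $\frac12\log(\hat Z_i^+/\hat Z_i^-)$ to both $u_i$ and $v_i$. Call the results $\tilde u_i,\tilde v_i$, and their sums $\tilde u,\tilde v$. Then
$$
P_ie^{-\tilde u_i}=\zeta_iy_i^+,\qquad Q_ie^{\tilde v_i}=\zeta_iy_i^- .
$$
By (A7), each of $Pe^{-\tilde u}$, $Qe^{\tilde v}$, and $Z$ is within a factor $e^{\kappa\Delta}$ of $\hat Z$. Together with (A5), this gives
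$$
\hat Z\le2,\qquad \hat Z/6\le\zeta_i\le9\ell .
\tag{A8}
$$

**Step 2: A test from the competitor.** Let $A_\pm$ be the set of $x$ such that $f=\pm1$ on all of $\mathcal U(x)$. Let $\sigma(t)=\Pr(\tau<t)$ for $\tau$ uniform on $[-\Delta/8,\Delta/8]$. Define
$$
F=\mathbf 1_{A_+}-\sigma(\tilde u),\qquad G=1-\mathbf 1_{A_-}-\sigma(\tilde v).
$$
Let $c_i(x,x')=\frac4\Delta(v_i(x')-u_i(x))\ge0$ if $x\sim x'$, and $c_i(x,x')=\infty$ otherwise. If $a_i\sim b_i$ for every $i$, then $a\in A_+$ excludes $b\in A_-$. Since $\sigma$ is $(4/\Delta)$-Lipschitz, it follows that $F(a)-G(b)\le\sum_ic_i(a_i,b_i)$ for all $a,b$. Moreover,
$$
PF-QG=\mathbb E_\tau\big[P(\tilde u\le\tau)+Q(\tilde v>\tau)\big]-2\,\mathrm{err}(f)\ge2\Delta .
$$

Define the tilted product distributions $P'$ and $Q'$ by $P'_i\propto e^{-u_i}P_i$ and $Q'_i\propto e^{v_i}Q_i$. Where $F>0$ we have $\tilde u<\Delta/8$, and where $F<0$ we have $\tilde u>-\Delta/8$. Hence $e^{-\tilde u}F\ge F-\Delta/4$ pointwise. In the same way, $e^{\tilde v}G\le G+\Delta/4$. Dividing by the normalizers gives
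$$
\hat Z\,P'F\ge PF-\tfrac\Delta4-4\kappa\Delta,\qquad \hat Z\,Q'G\le QG+\tfrac\Delta4+4\kappa\Delta .
$$
Therefore
$$
\hat Z\,(P'F-Q'G)\ge\Delta .
\tag{A9}
$$

**Step 3: Making the test additive.** First suppose that exact samples from $P'$ and $Q'$ are available. Average $n_0=\lceil160C_1/\Delta^2\rceil$ independent outputs of Lemma 3.2 to obtain $(\psi_i,\chi_i)$. Averaging preserves the pointwise bounds and constraints. Define $\Gamma$ and $W$ with respect to $P'$ and $Q'$.

By Chebyshev's inequality, $\Gamma\ge P'F-Q'G-\Delta/4$ with probability at least $0.9$. By convexity and Markov's inequality, $W\le10C_1$ with probability at least $0.9$. So by (A8) and (A9), with probability at least $0.8$,
$$
\hat Z\,\Gamma\ge\Delta/2,\qquad W\le10C_1 .
\tag{A10}
$$

We simulate the samples feature by feature. Scan $m'$ fresh values $x\sim P_i$, accepting each with probability $\eta e^{-u_i(x)}$. Return the first accepted value, or one more fresh value if none is accepted. The output has law $(1-\beta_i)P'_i+\beta_iP_i$, where $\beta_i\le\beta:=\exp(-m'\eta\Delta^2/e^2)$ by (A5). Treat $Q'_i$ in the same way. All outputs are independent.

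Let $\mathsf H(p,q)=\|\sqrt p-\sqrt q\|_2$. It dominates total variation, and $\mathsf H^2$ is convex and subadditive over products. Normalizing a vector at most doubles its distance from a unit vector, so $\mathsf H^2(P_i,P'_i)\le4P_i(1-e^{-u_i/2})^2$, and similarly for $Q_i$. Hence the joint law of the $4n_0$ simulated vectors is within total variation $(8n_0\beta\,\Xi)^{1/2}$ of the exact law.

For a suitable $m'=O(\ell\eta^{-1}\Delta^{-2})$, this distance is at most $0.1$. So (A10) holds with probability at least $0.7$, and this step reads $O(\ell\eta^{-1}\Delta^{-4})$ pairs.

**Step 4: Update.** Put $\gamma=\kappa\Delta\hat Z$ and
$$
u'_i=\tilde u_i+\gamma\psi_i/\zeta_i,\qquad v'_i=\tilde v_i+\gamma\chi_i/\zeta_i .
$$
The second candidate $w'$ is defined by (A4). Assume (A7) and (A10), which hold together with probability at least $0.63$. By (A8), $\gamma/\zeta_i\le6\kappa\Delta\le\Delta/4$. Thus, for $x\sim x'$,
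$$
u'_i(x)-v'_i(x')\le\Big(\frac\gamma{\zeta_i}-\frac\Delta4\Big)c_i(x,x')\le0,
$$
so the score bound after (A4) applies. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$
P_ie^{-u'_i}\le y_i^+\Big[\zeta_i-\gamma P'_i\psi_i+\frac{\gamma^2}{\zeta_i}P'_i\psi_i^2\Big],\qquad
Q_ie^{v'_i}\le y_i^-\Big[\zeta_i+\gamma Q'_i\chi_i+\frac{\gamma^2}{\zeta_i}Q'_i\chi_i^2\Big].
$$
We sum over $i$ and bound the three orders in $\gamma$ separately.

- We have $\zeta_i(y_i^++y_i^-)=2\sqrt{Z_i^+Z_i^-}+\zeta_i\big(\sqrt{y_i^+}-\sqrt{y_i^-}\big)^2$. By (A7) and (A8), the constant terms sum to at most $\sum_i(Z_i^++Z_i^-)+18\kappa^2\Delta^2$.
- By Cauchy–Schwarz, the linear terms sum to at most $-\gamma\Gamma+\gamma\kappa\Delta\sqrt W\le-\kappa\Delta^2/2+2\kappa^2\Delta^2\sqrt W$.
- Since $y_i^\pm\le2$, the quadratic terms sum to at most $24\kappa^2\Delta^2W$.

Therefore
$$
S(w')-S(w)\ge\tfrac12\kappa\Delta^2-\kappa^2\Delta^2\big(18+2\sqrt{10C_1}+240C_1\big).
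$$
Fix $\kappa$ so that the right side is at least $\kappa\Delta^2/4$, and set $c_0=\kappa/4$. $\square$

## C Proof of Theorem 3.3 (Robust Readout)

Let $g(x)=(x+\eta)/(1+\eta x)$ and $\rho=(1-\eta)/(1+\eta)$. Since $\mathrm{clip}$ is odd and increasing, replacing $w_i$ by $\mathrm{clip}\circ w_i$ replaces $e^{-u_i}$ and $e^{v_i}$ by $g(e^{-u_i})$ and $g(e^{v_i})$. The next lemma transfers scores between the model and the true task, in either direction.

> **Lemma C.1 (Transfer).** Let $\mu$ and $\nu$ be laws of a finite token sequence $(x_m)$, with next-token conditionals $\mu_m$ and $\nu_m$. For $m$ in a fixed index set, let $\alpha_m$ be a positive function determined by $x_{<m}$. Put $T=\prod_m\frac{1+\eta\alpha_m(x_m)}{1+\eta}$ and
> $$L_\mu=T\exp\Big(\frac\eta{1+\eta}\sum_m\mu_m(1-\alpha_m)\Big),\qquad L_\nu=T^{-1}\exp\Big(-\frac\eta{1-\eta}\sum_m\nu_m\big(1-g(\alpha_m)\big)\Big).$$
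> Then $\mathbb E_\mu L_\mu\le1$ and $\mathbb E_\nu L_\nu\le1$. For $\Lambda\ge0$, on every sequence with $L_\mu,L_\nu\le e^\Lambda$,
> $$\sum_m\nu_m\big(1-g(\alpha_m)\big)\ \ge\ \rho\sum_m\mu_m(1-\alpha_m)-2\Lambda/\eta .$$

*Proof.* We have the identities
$$
\frac{1+\eta\alpha}{1+\eta}=1-\frac\eta{1+\eta}(1-\alpha),\qquad \frac{1+\eta}{1+\eta\alpha}=1+\frac\eta{1-\eta}\big(1-g(\alpha)\big).
$$
Since $(1+x)e^{-x}\le1$, each successive factor of $L_\mu$ has conditional mean at most one under $\mu$. The same holds for $L_\nu$ under $\nu$. The last claim follows by rearranging $\log(L_\mu L_\nu)\le2\Lambda$. $\square$

*Proof of Theorem 3.3.* Fix a learner $f$. We introduce candidates that are used only in the analysis, define three good events, and show that they imply the claim.

**Candidates.** For each $j<J$, run the procedure of Lemma B.1 on $(w^{(j)},f_{\mathcal D})$ a total of $n_1=\lceil\log_2(J/\Delta)\rceil$ times, on disjoint parts of $B'_j$ and with independent coins. This needs $O(\ell^4\Delta^{-8})$ pairs. They are available when $C$ is large, because $k=\Theta(K\Delta^2/\ell)$ and $\ell^5=O(1/\Delta)$.

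Let $\mathcal W_j$ be the resulting list of $2n_1$ candidates. It is a function of $\mathcal D$, the coins, and the tokens before $B_{j+1}$. Let $\mathcal E_1$ be the event that, for every $j<J$ at which the hypotheses of Lemma B.1 hold, some $w'\in\mathcal W_j$ has $S(w')\ge S(w^{(j)})+c_0\Delta^2$. Conditioning on $\theta$, $\mathcal D$, and the earlier blocks gives
$$
\mathbb P(\mathcal E_1^c)\le J2^{-n_1}\le\Delta .
$$

**Transfers.** Set $\Lambda=c_0\eta\Delta^2k/32=\Theta(\Delta^6K/\ell^2)$. The *true law* is the law of the tokens given $\theta$, under which token $(n,i)$ has conditional distribution $P_i\otimes Q_i$. We apply Lemma C.1 in two ways:

- **(a)** On $B_j$, with the functions $\hat w_{n,i}$, with $\mu$ the model, and with $\nu$ the true law.
- **(b)** On $B_{j+1}$, for each $w'\in\mathcal W_j$, with the functions $w'_i$, with $\mu$ the true law, and with $\nu$ the model.

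In each case we apply it twice: once with $\alpha=e^{-u_i}$ on the first half of the token, and once with $\alpha=e^{v_i}$ on the second half. There are $n_2\le2J(1+2n_1)$ applications in total. For large $C$, we have $n_2\le e^{\Lambda/2}$ and $e^{-\Lambda/2}\le2/\Lambda\le\Delta$. Let $\mathcal E_2$ be the event that all the variables $L_\mu$ and $L_\nu$ are at most $e^\Lambda$.

Consider first the variables attached to the true law. Condition on $\theta$, $\mathcal D$, and the coins. By Markov's inequality, one of them exceeds $e^\Lambda$ with probability at most $n_2e^{-\Lambda}\le\Delta$.

The variables attached to the model are functions of $\mathcal D$, the coins, and the tokens. They do not involve $\theta$. Let $\mathcal B$ be the event that one of them exceeds $e^\Lambda$. Let $\hat{\mathbb P}$ be the law under which $\mathcal D$ and the coins are unchanged but $M$ generates the tokens. Then $\hat{\mathbb P}(\mathcal B)\le n_2e^{-\Lambda}\le e^{-\Lambda/2}$. By (1), the divergence of the actual law of these variables from $\hat{\mathbb P}$ is $\mathcal R$. Data processing gives $\mathbb P(\mathcal B)\log(1/\hat{\mathbb P}(\mathcal B))\le\mathcal R+\log2$. Hence
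$$
\mathbb P(\mathcal E_2^c)\le2\Delta+2\mathcal R/\Lambda .
$$

**Validation.** Let $\mathcal E_3$ be the event that the empirical robust error of $h_{w^{(j)},\tau}$ on $B'_J$ is within $\Delta$ of its true value, for all $j$ and $\tau$. An empirical distribution function of $k$ i.i.d. values deviates by more than $\Delta$ with probability at most $2e^{-2k\Delta^2}$ (Massart, 1990). Applying this to the $2J$ statistics $u$ and $v$ gives
$$
\mathbb P(\mathcal E_3^c)\le4Je^{-2k\Delta^2}\le\Delta .
$$

**Growth of the score.** Assume all three events. Write
$$
S_j=S(w^{(j)}),\qquad H_j=\frac1k\sum_{n\in B_j}\sum_is_i(\hat w_{n,i};\hat p_{n,i},\hat q_{n,i}),\qquad \xi=\frac{4\Lambda}{\eta k}=\frac{c_0\Delta^2}8 .
$$
The zero function is feasible in step 1 of the readout, so $H_j\ge0$. Transfer (a) and concavity of the score give
$$
S_j\ge\rho H_j-\xi\ge-1 .
\tag{A11}
$$
The function $\mathrm{clip}\circ w'_i$ is also feasible in step 1. So transfer (b) gives
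$$
H_{j+1}\ge\rho S(w')-\xi\qquad\text{for all }w'\in\mathcal W_j .
\tag{A12}
$$

Suppose that $\mathrm{err}(w^{(j)})\ge\mathrm{err}(f_{\mathcal D})+\Delta$ for every $j\in[J]$. Then $S_j\le2\ell$ by (A3), and the hypotheses of Lemma B.1 hold for every $j$. Combining $\mathcal E_1$, (A11), (A12), and $\rho^2\ge1-4\eta$, we obtain
$$
S_{j+1}\ge\rho^2(S_j+c_0\Delta^2)-2\xi\ge S_j+c_0\Delta^2-12\eta\ell-2\xi=S_j+\tfrac12c_0\Delta^2 .
$$
By the choice of $J$, this gives $S_J\ge-1+3\ell>2\ell$, a contradiction. Hence some $j$ has $\mathrm{err}(w^{(j)})<\mathrm{err}(f_{\mathcal D})+\Delta$. On $\mathcal E_3$, it follows that $\mathrm{err}(\hat h)\le\mathrm{err}(f_{\mathcal D})+3\Delta\le\mathrm{err}(f_{\mathcal D})+\delta$.

The total failure probability is at most $4\Delta+2\mathcal R/\Lambda\le\delta+C\delta^{-7}\mathcal R/K$. Errors lie in $[0,1]$, so taking expectations and then the infimum over $f$ proves the second claim. $\square$

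## D Proof of Theorem 3.4 (Universal Robustness)

Fix a task $\theta$ with at most $r$ types, and let $\Pi^\theta$ be the law of a uniformly random permutation of its features. A symmetric learner has the same expected error on $\theta$ as under $\Pi^\theta$. The shuffled readout on $\theta$ has the same expected error as the unshuffled readout under $\Pi^\theta$. By Theorem 3.3, it suffices to show that under $\Pi^\theta$,
$$
\mathcal R\le2rV\log(dT+1),\qquad T=N+K .
$$

The minimizer $M$ consists of the conditionals of the law of $T$ pairs under $\Pi_r$. Under $\Pi_r$, the type counts equal those of $\theta$ with probability at least $(d+1)^{-r}$. Given the counts, the assignment of types to positions has the same law as under $\Pi^\theta$.

Fix an assignment. The data then split into $2r$ groups, one for each type and class. Each group consists of $n\le dT$ i.i.d. symbols. Consider a string of $n$ symbols with $m$ distinct rearrangements. Its probability is at most $1/m$ under every i.i.d. law. Under the uniform mixture over the simplex, its probability is exactly $\big[m\binom{n+V-1}{V-1}\big]^{-1}$. The ratio is at most $(n+1)^{V-1}$.

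Hence the probability of every sequence under $\Pi^\theta$ is at most $(d+1)^r(dT+1)^{2r(V-1)}$ times its probability under $M$. The divergence between the laws of the full sequence is therefore at most $2rV\log(dT+1)$. By the chain rule, $\mathcal R$ is no larger. $\square$

## E Proofs of Propositions 3.5 and 3.6 (Barriers)

*Proof of Proposition 3.5.* Let $\mathcal X_i=\{\pm1\}$ and $\mu=\kappa/\sqrt d$. For $\sigma\in\{\pm1\}^d$, let $P_i$ and $Q_i$ have means $\sigma_i\mu$ and $-\sigma_i\mu$. Let $M$ always predict the uniform distribution. Each of the $2Kd$ signs contributes divergence at most $\mu^2$, so $\mathcal R\le2K\kappa^2$.

By the central limit theorem, the error of $\mathrm{sgn}(\sigma^\top x)$ tends to $\Pr(\mathcal N(0,1)>\kappa)<\frac12-\frac\kappa3$. Thus $\mathrm{OPT}\le\frac12-\frac\kappa3$ for large $d$ and every $\sigma$.

The model does not depend on $\sigma$. Draw $\sigma$ uniformly. Given the $K$ pairs, its coordinates are independent, with means $m_i$ satisfying $|m_i|\le2K\operatorname{artanh}\mu\le4K\mu$. The predictive laws of the two classes are then products with means $\pm m_i\mu$. By subadditivity of $\mathsf H^2$, their total variation distance is $O(\sqrt d\,K\mu^2)=O(K/\sqrt d)$. So for some $\sigma$ the readout has expected error at least $\frac12-O(K/\sqrt d)$, which proves the claim for large $d$. $\square$

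*Proof of Proposition 3.6.* Let $\pi$ be a permutation of $\{0,1\}^n$. An input is $(\xi,\pi(\xi))$ with $\xi$ uniform, and its label is determined by the first bit of $\xi$. The adversary may change the first $n$ features and no others. A classifier that inverts $\pi$ has zero robust error.

Let $M$ be the exact predictor. On the first $n$ tokens of a pair, its prediction does not depend on $\pi$. On the last $n$ tokens, it applies $\pi$ to the two first halves of the current pair. Then $\mathcal R=0$, and the demonstrations and all model calls can be simulated with $q'=2(q+K)$ evaluations of $\pi$. We may assume that $q'<2^n$ and that exactly $q'$ distinct points are evaluated.

Draw $\pi$ uniformly, and let the adversary set the first half of the query to zero. The remaining half $\pi(\xi)$ is independent of $\xi$. As long as $\xi$ has not been evaluated, it is uniform on the unevaluated points given everything observed. So $\xi$ is evaluated with probability $q'2^{-n}$. Otherwise, any guess of its first bit is correct with conditional probability at most $2^{n-1}/(2^n-q')$. The total probability of a correct answer is at most $\frac12+q'2^{-n}$, and hence this bound holds for some fixed $\pi$. $\square$
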